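# Gaussian Mean Estimation under Huber Contamination: Second-Order Risk, Geometry, and Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating the mean of a $d$-dimensional Gaussian from $n$ samples, an $\varepsilon$ fraction of which are outliers, is the benchmark problem of robust learning. Its minimax error is of order $\varepsilon+\sqrt{d/n}$. This rate does not say how closely the best possible error can be approached, or at what cost in samples and computation. We answer both questions in Huber's model. Writing $b(\varepsilon)$ for the maximum bias of the univariate median, we prove that the squared minimax error at confidence $1-\delta$ is
$$b(\varepsilon)^2+\Theta\left(\frac{d+\log(1/\delta)}{n}+\varepsilon\sqrt{\frac{\log(1/\delta)}{n}}\right),$$
and that a polynomial-time estimator attains it. In particular, for $\gamma\le\varepsilon$, error $b(\varepsilon)+\gamma$ takes $\Theta\big(d/(\varepsilon\gamma)+\log(1/\delta)/\gamma^2\big)$ samples and time polynomial in that number. We also show that an adversary who inspects the inliers can force order $d/\gamma^2$ samples.

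## 1 Introduction

A basic goal of robust statistics and machine learning is to measure how much accuracy is lost to outliers. The standard test case is due to Huber (1964). One observes $n$ independent samples from
$$Q=(1-\varepsilon)\,\mathcal N(\theta,I_d)+\varepsilon H, \tag{1}$$
where $H$ is an arbitrary distribution, and must estimate $\theta$ in Euclidean norm. Even with unlimited data, no estimator can guarantee an error below
$$b(\varepsilon):=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)=\sqrt{\pi/2}\,\varepsilon+O(\varepsilon^2),$$
where $\Phi$ is the standard normal distribution function. When $d=1$, the sample median comes within $O(n^{-1/2})$ of this floor.

The high-dimensional theory is coarser. Chen, Gao and Ren (2018) identified the minimax error up to a constant factor. Diakonikolas et al. (2018) gave an efficient algorithm that comes within a factor of about $\sqrt2$ of the floor for small $\varepsilon$. Since the floor does not vanish as $n$ grows, a constant factor is a loss that more data cannot repair. We ask whether an efficient estimator can converge to the floor itself, and how fast any estimator can do so.

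### 1.1 Contributions

We determine the excess of the minimax error over $b(\varepsilon)$ up to absolute constants, jointly in $n,d,\varepsilon$ and $\delta$ (Theorem 1). For fixed $\varepsilon$ and $\delta$, the excess is of order $d/n+1/\sqrt n$, which can be much smaller than the usual sampling error $\sqrt{d/n}$.

Our estimator runs in time polynomial in $n$ and $d$, with an exponent that does not depend on the target accuracy. Thus there is no gap between statistics and computation in either the leading constant or the second-order rate. We also prove that this rate requires the outliers to be independent of the inliers (Proposition 1).

The algorithm rests on a dichotomy. Either the means consistent with the data fit in a ball of radius noticeably below $b(\varepsilon)$, and a coarse computation suffices, or they lie near a segment. In the second case, a mean near an endpoint leaves almost no outliers in the corresponding half of the data. That half then locates the endpoint accurately.

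### 1.2 Related Work

Huber (1964) proved that the median has minimax bias on the line, and He and Simpson (1993) extended his lower bound to general models. The maximum bias of Tukey's median is about twice this bound for small $\varepsilon$ (Chen and Tyler, 2002). Adrover and Ruiz (2025) survey such results and relate them to finite-sample bounds.

Efficient high-dimensional estimators originate with Diakonikolas et al. (2016) and Lai, Rao and Vempala (2016). The closest work to ours is Diakonikolas et al. (2018), whose error approaches $\sqrt\pi\,\varepsilon$ with polynomially many samples, even against adaptively added outliers. Their factor $\sqrt2$ comes from Jung's theorem. Diakonikolas et al. (2023) obtain error $O(\varepsilon)$ in almost linear time from $\varepsilon^{-2}(d+\log(1/\delta))\,\mathrm{polylog}(d/\varepsilon)$ samples. Canonne et al. (2023) separate adaptive from oblivious contamination for mean testing; Proposition 1 gives a separation for estimation.

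Several of our ingredients have precedents. Setting aside a few directions of large variance and treating them by brute force is due to Diakonikolas et al. (2018). Stationary points of nonconvex objectives were used for robust estimation by Cheng et al. (2020) and Zhu, Jiao and Steinhardt (2022). Gaussian downweighting appears in Basu et al. (1998), and reducing matrix-indexed bounds to vector-indexed ones by Gaussian averaging appears in Depersin and Lecué (2022). Proposition 3 adapts the Voronoi-cone argument by which Linhart (1977) showed that segments minimize mean width for a given circumradius. Proposition 4 uses Steiner's decomposition of the exterior of a polygon. One lower bound uses the least favorable pair of Huber (1965).

**Notation and Preliminaries.** Write $P_\theta=\mathcal N(\theta,I_d)$, with density $p_\theta$, and $\varphi=\Phi'$. The Euclidean norm is $|\cdot|$, and $\Pi_V$ is the projection onto a subspace $V$. A set $A$ *depends only on* $V$ if $A+V^\perp=A$.

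Throughout, $\varepsilon\in(0,0.49]$ is known and $\delta\in(0,0.1]$. We abbreviate
$$b=b(\varepsilon),\qquad \ell=\log(1/\delta),\qquad D=d+\ell .$$
Note that $2(1-\varepsilon)\Phi(b)=1$, $\varepsilon\le b\lesssim\varepsilon$, and $b<2.1$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. Any constant below $1/2$ could replace $0.49$. In proofs we allow failure probability $C\delta$, since rescaling $\delta$ changes $\ell$ by a constant factor. Running times refer to real arithmetic, with eigendecompositions and standard functions available.

## 2 Minimax Risk to Second Order

Define the minimax error under (1) by
$$R_n:=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{\theta,H}\Pr\big(|\hat\theta-\theta|>r\big)\le\delta\Big\}.$$

**Theorem 1 (Second-order risk).** *If $n\ge CD$, then*
$$R_n^2-b^2\ \asymp\ \frac{d+\ell}{n}+\varepsilon\sqrt{\frac\ell n}.$$
*The upper bound is attained by an estimator that runs in time polynomial in $n$ and $d$. The lower bound holds for every $n$.*

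Sections 3 to 5 construct the estimator, and Appendix A.8 completes the proof. The form of the bound has a geometric explanation. To force an error near $b$, the adversary must spend nearly its whole budget along one direction. Sampling errors in the other $d-1$ directions are orthogonal to this bias, so they add to the squared error.

Since $(b+\gamma)^2-b^2\asymp\varepsilon\gamma$ for $\gamma\le\varepsilon$, the following is immediate.

**Corollary 1 (Sample complexity).** *For $0<\gamma\le\varepsilon$, the number of samples needed for error $b+\gamma$ at confidence $1-\delta$ is $\Theta\big(d/(\varepsilon\gamma)+\ell/\gamma^2\big)$. It is achieved in time $\mathrm{poly}(d,1/\gamma,\ell)$.*

The picture changes if the adversary can align the bias with the sampling error.

**Proposition 1 (Adaptive outliers).** *Suppose that an adversary knows $\theta$, sees $\lceil(1-\varepsilon)n\rceil$ samples from $P_\theta$, and adds points to bring the total to $n$. The points are then shuffled. If $d\ge C$ and $n\ge d/\varepsilon^2$, then for every estimator there are a mean and an adversary for which $|\hat\theta-\theta|\ge b+\frac12\sqrt{d/n}$ with probability at least $1/4$.*

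The proof is in Appendix A.9.

## 3 Estimation from a Region of the Sample

Our basic tool looks only at the samples in a set $A$ that depends on a subspace $V$. This selection does not distort the inliers in the directions of $V^\perp$, so accuracy there is governed by the outlier mass inside $A$ alone.

**Proposition 2 (Subspace recovery).** *Let $A$ be a Borel set that depends only on $V$ and has an efficient membership test. Put $\vartheta=\Pi_{V^\perp}\theta$, and suppose $|\vartheta|\le L$ for a known absolute constant $L$. Given an integer $k\ge1$ and $N$ samples from $Q$, one can compute in polynomial time a subspace $W\subseteq V^\perp$ of dimension at most $k+1$ such that, with probability $1-\delta$,*
$$(1-\varepsilon)P_\theta(A)\Big(\operatorname{dist}(\vartheta,W)-\frac{C|\vartheta|}{k}\Big)\le\Big(1+\frac1k\Big)\varepsilon H(A)+C\sqrt{\frac DN}.$$

The proof in Appendix A.2 weights the samples by a Gaussian kernel whose shape is a stationary point of a smooth objective. The effect of such weights on the inliers has a closed form, so the weights need not be close to one. This is why $k$ can be a constant. Later we rely on the fact that the coefficient of $\varepsilon H(A)$ tends to $1$, which is below $\sqrt{\pi/2}$.

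Taking medians inside $W$ gives a point estimate, and iterating gives a warm start. Both corollaries are proved in Appendix A.3.

**Corollary 2 (Regional estimate).** *In the same setting, one can compute $z\in V^\perp$ such that, with probability $1-\delta$,*
$$|z-\vartheta|\le\frac{C|\vartheta|}{k}+C\sqrt k\ \frac{\varepsilon H(A)+\sqrt{D/N}}{P_\theta(A)}.$$

**Corollary 3 (Warm start).** *If $n\ge CD$, a polynomial-time estimator has error $O(\varepsilon+\sqrt{D/n})$ with probability $1-\delta$.*

## 4 Geometry of Consistent Means

A mean $\theta$ is consistent with $Q$ exactly when $Q\ge(1-\varepsilon)P_\theta$. Several means can therefore be consistent at once only if the upper envelope of their densities has small mass. We need two lower bounds on this mass.

**Proposition 3 (Common center).** *For any finite family of points $\theta_j$ and weights $w_j>0$, there is a point $y$ in the convex hull of the $\theta_j$ with*
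$$\max_j\,2w_j\Phi(|y-\theta_j|)\le\int\max_j\,w_jp_{\theta_j}.$$

**Proposition 4 (Stability).** *If a finite set $F$ has circumradius $r>0$, then*
$$\int\max_{a\in F}p_a\ \ge\ 2\Phi(r)+\Big(\Phi(r)-\frac12\Big)\Big(1-\frac{\operatorname{diam}F}{2r}\Big)^2 .$$

The proofs are in Appendices A.4 and A.5. Thus a set of consistent means has circumradius at most $b$, and it comes close only if it contains a nearly antipodal pair.

**Remark 1 (Enumeration is too slow).** One cannot efficiently list the consistent means to accuracy of order $\gamma$. By the moment bound on a maximum, any $M\geq 2$ vectors of norm $\gamma\le\varepsilon$ have envelope mass at most $e^{\gamma\sqrt{2\log M}}$. Hence $\exp(c\min\{d,\varepsilon^2/\gamma^2\})$ means that are $\gamma$-separated can be consistent with one $Q$. Our algorithm enumerates only to a constant relative accuracy.

## 5 The Estimator

### 5.1 Localization

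The first stage either finishes the job or confines $\theta$ to a thin tube.

**Proposition 5 (Point or line).** *For each fixed $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Given $n\ge C_\rho D/\varepsilon^2$ samples, a polynomial-time algorithm returns, with probability $1-\delta$, either a point within distance $b$ of $\theta$ or a line within distance $\rho b$ of $\theta$.*

The proof in Appendix A.6 grows a chain of subspaces of constant dimension. If $\theta$ remains at distance $t$ from them, Proposition 2 shows that $Q$ dominates $(1-\varepsilon)(1+t)P_\theta$ on all tested regions, up to a small error. By Proposition 3, this extra weight lowers the error bound inside the subspace by $5t/4$. Hiding part of $\theta$ therefore costs the adversary more than it gains.

### 5.2 Refinement

The second stage splits the data at the median along the current line. It applies Corollary 2 to each half, obtains a proposed endpoint from each, and draws a new line through the two endpoints. If an endpoint or the median moves too far, then $\theta$ cannot be near one of the two ends, and a small step toward the other end finishes the job.

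**Proposition 6 (Refinement).** *There is an absolute constant $\rho_0>0$ with the following property. Given a line within distance $\rho_0b$ of $\theta$, a number $\rho_*\in(0,\rho_0]$, and*
$$n\ge C\Big(\frac{D}{b^2\rho_*^2}+\frac{\ell}{b^2\rho_*^4}\Big)$$
*fresh samples, a polynomial-time algorithm returns $\hat\theta$ with $|\hat\theta-\theta|^2\le(1+16\rho_*^2)b^2$ with probability $1-\delta$.*

The proof is in Appendix A.7. The high-dimensional estimates need accuracy only $\rho_*b$. The finer accuracy $\rho_*^2b$ is needed only for univariate medians, and this accounts for the two terms in Theorem 1.

## 6 Summary and Concluding Remarks

We determined the minimax error of Gaussian mean estimation in Huber's model, with its exact leading term and the order of the correction, and attained it in polynomial time.

The algorithm is of theoretical interest only, since the constants in the localization stage are very large. It also assumes that the covariance and an upper bound on the contamination level are known. Removing these assumptions, reaching nearly linear time, and finding the second-order risk for linear regression are natural next problems.

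## A Proofs of Main Results

### A.1 Preliminary Results

We use one algorithm from the literature.

**Fact 1 (Zhu, Jiao and Steinhardt, 2022).** *Fix $\alpha<1/2$. Suppose a $1-\alpha$ fraction of a finite point set has empirical covariance at most $2I$. Then a polynomial-time algorithm finds a point within distance $C_\alpha$ of the mean of that fraction.*

We also need a uniform concentration bound without logarithmic losses.

**Lemma 1.** *Let $z_1,\dots,z_m$ be independent $\mathcal N(\vartheta,I)$ vectors in dimension at most $d$, with $|\vartheta|\le L$ and $m\ge D$. Write $\tilde z=(1,z)$. With probability $1-\delta$, for all $U\succeq0$ with $\operatorname{tr}U\le1$,*
$$\Big\|\frac1m\sum_i e^{-z_i^\top Uz_i/2}\tilde z_i\tilde z_i^\top-\mathbb E\big[e^{-z^\top Uz/2}\tilde z\tilde z^\top\big]\Big\|_{\rm op}\lesssim\sqrt{D/m}.$$

*Proof.* For a vector $g$ and a unit vector $v$, let $f_{g,v}(z)=\cos\langle g,z\rangle\,\langle v,\tilde z\rangle^2$. Let $\Delta f$ be the empirical mean of $f$ minus its expectation. For $g\sim\mathcal N(0,U)$ we have $\mathbb E_g\cos\langle g,z\rangle=e^{-z^\top Uz/2}$ and $\mathbb E|g|\le1$. It therefore suffices to show that $|\Delta f_{g,v}|\lesssim\sqrt{(1+|g|)D/m}$ for all $g,v$.

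The standard bound on the norm of a Gaussian matrix and a union bound give, with probability $1-\delta$,
$$\sum_{i\in S}\langle v,\tilde z_i\rangle^2\lesssim D+|S|\log(em/|S|)\qquad\text{for all }S\subseteq[m],\ |v|=1. \tag{2}$$
Fix an integer $\lambda\ge1$, restrict to $|g|\le\lambda$, and put $\chi=\lambda D/m$. We show $|\Delta f_{g,v}|\lesssim\sqrt\chi$. If $\chi\ge1$, this follows from (2) with $S=[m]$, so assume $\chi<1$.

If $|g-g'|+|v-v'|\le\eta$, then $\xi=f_{g,v}-f_{g',v'}$ satisfies
$$|\xi|\le|\langle v-v',\tilde z\rangle\langle v+v',\tilde z\rangle|+\min\{2,|\langle g-g',z\rangle|\}\,\langle v,\tilde z\rangle^2. \tag{3}$$
Hence $\|\xi\|_{L^2}\lesssim\eta$ and $\|\xi\|_{L^q}\lesssim q$. Cauchy–Schwarz gives $\mathbb E|\xi|^q\le\eta\,C^qq!$ for integers $q\ge2$. By Bernstein's inequality, $|\Delta\xi|\lesssim\sqrt{\eta t/m}+t/m$ with probability $1-2e^{-t}$. The same holds for each $f_{g,v}$ itself, with $\eta=1$.

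Chain along nets of mesh $2^{-j}$ for $0\le j\le J=\lceil\log_2(1/\chi)\rceil$. Their log-cardinalities are $O((j+1)\lambda d)$. With $t=C(j+1)\lambda D$, the failure probabilities sum to at most $\delta$ over all links, all $j$ and all $\lambda$. The links contribute at most a constant times
$$\sum_{j\le J}\Big(\sqrt{2^{-j}(j+1)\chi}+(j+1)\chi\Big)\lesssim\sqrt\chi .$$

The remainder is an increment $\xi$ with $\eta\le\chi$. Its expectation is $O(\chi)$, and by (2) so is the empirical mean of the first term in (3). Also by (2), at most $C\chi m$ indices have $|\langle g-g',z_i\rangle|>\sqrt\chi$. Applying (2) to these indices bounds the empirical mean of the second term by $C\sqrt\chi+C\chi\log(e/\chi)\lesssim\sqrt\chi$. ∎

### A.2 Proof of Proposition 2

Put $\zeta=\sqrt{D/N}$. We may assume $\zeta\le1$. We may also assume $\dim V^\perp>k$, since otherwise $W=V^\perp$ works. All matrices below act on $V^\perp$.

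Keep the samples $X_i\in A$ whose projections $z_i=\Pi_{V^\perp}X_i$ satisfy $|z_i|\le C\sqrt N$. With probability $1-\delta$, this norm condition removes no inlier. Let $\nu$ place mass $1/N$ on each retained $z_i$. Split it as $\nu=\nu_{\rm in}+\nu_{\rm out}$, with total masses $p$ and $q$. By Hoeffding's inequality,
$$|p-(1-\varepsilon)P_\theta(A)|\le C\zeta,\qquad q\le\varepsilon H(A)+C\zeta. \tag{4}$$
If $pN<D$, then $p\le\zeta$ and the claim is trivial. Otherwise, condition on which samples are inliers and on their projections to $V$. The inlier vectors $z_i$ are then independent $\mathcal N(\vartheta,I)$, so Lemma 1 applies.

**Algorithm.** On $\mathcal U=\{U:0\preceq U\preceq I/k,\ \operatorname{tr}U=1\}$, define
$$\omega(z)=\det(I+U)^{1/2}e^{-z^\top Uz/2},\qquad B=(I+U)^{-1},$$
$$\Gamma(U)=\int\omega\,d\nu,\qquad \mathsf m=\int\omega\,z\,d\nu,\qquad \mathsf M=\int\omega\,(zz^\top-B)\,d\nu .$$
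Then $\nabla\Gamma=-\mathsf M/2$ and $0\le\Gamma\le2$. The second derivative of $\Gamma$ along any segment of $\mathcal U$ is $O(N^2)$.

Let $U'$ be $1/k$ times the projector onto the top $k$ eigenvectors of $\mathsf M$. While $\langle\mathsf M,U'-U\rangle>\zeta$, move a fraction $c\zeta/N^2$ of the way from $U$ to $U'$. Each such Frank–Wolfe step lowers $\Gamma$ by $\Omega(\zeta^2/N^2)$, so there are $O(N^3)$ steps.

At termination, let $W$ be spanned by $\mathsf m$ and these $k$ eigenvectors. Every unit $v\in V^\perp$ orthogonal to $W$ satisfies
$$\langle v,\mathsf m\rangle=0,\qquad v^\top\mathsf Mv\le\langle\mathsf M,U\rangle+\zeta. \tag{5}$$

**Inliers.** Multiplying $\mathcal N(\vartheta,I)$ by $\omega$ gives the measure $\beta\,\mathcal N(B\vartheta,B)$, where $\beta=e^{-\vartheta^\top(I-B)\vartheta/2}$. By Lemma 1,
$$|\mathsf m_{\rm in}-p\beta B\vartheta|\le C\zeta,\qquad\|\mathsf M_{\rm in}-p\beta B\vartheta\vartheta^\top B\|_{\rm op}\le C\zeta .$$
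Since $0\preceq I-B\preceq I/k$ and $|\vartheta|\le L$, it follows that
$$|\mathsf m_{\rm in}-p\vartheta|\le\frac{Cp|\vartheta|}k+C\zeta,\qquad\langle\mathsf M_{\rm in},U\rangle-v^\top\mathsf M_{\rm in}v\le\frac{Cp|\vartheta|}k+C\zeta. \tag{6}$$

**Outliers.** Write $y=z^\top Uz$. We have $v^\top Bv\le1$ and $\operatorname{tr}(UB)\ge1-1/k$, so (5) and (6) give
$$\int\omega\,\langle v,z\rangle^2d\nu_{\rm out}\le\int\omega\,\Big(y+\frac1k\Big)d\nu_{\rm out}+\frac{Cp|\vartheta|}k+C\zeta .$$
Now $\omega\le e^{(1-y)/2}\le2$ and $(1+y)e^{(1-y)/2}\le2$. Using $|\langle v,z\rangle|\le(1+\langle v,z\rangle^2)/2$, we obtain
$$|\langle v,\mathsf m_{\rm out}\rangle|\le\Big(1+\frac1k\Big)q+\frac{Cp|\vartheta|}k+C\zeta .$$
By (5), $\langle v,\mathsf m_{\rm in}\rangle=-\langle v,\mathsf m_{\rm out}\rangle$. By (6), the same bound therefore holds for $p\langle v,\vartheta\rangle$, with a larger $C$. Maximize over $v$ and apply (4). ∎

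### A.3 Proofs of Corollaries 2 and 3

For Corollary 2, compute $W$ from half of the samples. From the other half, take the coordinatewise median of the points in $A$, in an orthonormal basis of $W$. Project the result onto the ball of radius $L$, which cannot increase its distance to $\vartheta$.

Let $\alpha=(\varepsilon H(A)+\zeta)/P_\theta(A)$. If $\alpha$ exceeds a small constant, the trivial bound $2L$ suffices. Otherwise, fix a basis vector $e$ and the threshold $\langle e,\vartheta\rangle+C'\alpha$. Within $A$, the $Q$-mass below the threshold exceeds the remaining mass by at least
$$(1-\varepsilon)P_\theta(A)\big(2\Phi(C'\alpha)-1\big)-\varepsilon H(A)\ge C\zeta,$$
provided $C'$ is large. The symmetric statement holds at $\langle e,\vartheta\rangle-C'\alpha$. By Hoeffding's inequality and a union bound over at most $d$ coordinates, every median has error at most $C'\alpha$. The error inside $W$ is thus $O(\sqrt k\,\alpha)$, and Proposition 2 bounds the rest.

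For Corollary 3, apply Fact 1 to half of the samples. With probability $1-\delta$, at most a $0.495$ fraction of them are outliers, and the inliers have empirical covariance at most $2I$ and mean within $1$ of $\theta$. This gives a ball of constant radius that contains $\theta$.

Start at its center and let $J=\lceil\frac14\log_2(n/D)\rceil$. For $j=J,\dots,1$, recenter the data at the current estimate and apply Corollary 2 with $V=\{0\}$ and $A=\mathbb R^d$, using $\lfloor2^{-j-1}n\rfloor$ fresh samples and failure probability $2^{-j}\delta$. Project each iterate back onto the ball. For a large constant $k$, step $j$ divides the error by $4$ and adds $O(\varepsilon+2^j\sqrt{D/n})$. The final error is at most a constant times
$$4^{-J}+\sum_{j\ge1}4^{-j}\big(\varepsilon+2^j\sqrt{D/n}\big)\lesssim\varepsilon+\sqrt{D/n}.\qquad∎$$

### A.4 Proof of Proposition 3

Projection onto the convex hull does not increase any distance $|y-\theta_j|$. Hence the left side has a global minimizer $y$ in the hull. Translate so that $y=0$, let $\Lambda$ be the minimum value, and call $j$ active if it attains the maximum. If an active $\theta_j$ is $0$, then $\Lambda=w_j$ and we are done.

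Otherwise write $\theta_j=r_ju_j$ for active $j$, with $u_j$ a unit vector, and keep one index for each distinct $u_j$. The origin lies in the convex hull of the $u_j$, since otherwise a small move would decrease all active terms. The cones
$$K_j=\{x:\langle u_j,x\rangle\ge\langle u_i,x\rangle\text{ for all retained }i\}$$
partition $\mathbb R^d$ up to null sets. They satisfy $K_j\subseteq\{\langle u_j,x\rangle\ge0\}$ and $K_j+tu_j\subseteq K_j$ for $t\ge0$.

Consequently $h_j(t)=P_0(K_j\mid\langle u_j,x\rangle=t)$ is nondecreasing and vanishes for $t<0$. Two nondecreasing functions are nonnegatively correlated under the half-normal law, so
$$P_{\theta_j}(K_j)=\int_0^\infty h_j(t)\,e^{r_jt-r_j^2/2}\varphi(t)\,dt\ge2P_0(K_j)\Phi(r_j).$$
Therefore $\int\max_jw_jp_{\theta_j}\ge\sum_jw_jP_{\theta_j}(K_j)\ge\Lambda\sum_jP_0(K_j)=\Lambda$. ∎

### A.5 Proof of Proposition 4

Center the smallest enclosing ball at $0$. The points of $F$ on its boundary contain $0$ in their convex hull. Among these points, choose $a_1,a_2$ at maximal distance $\Delta$, and choose $a_3$ with $\langle a_3,a_1+a_2\rangle\le0$. If $\Delta=2r$, the pair $a_1,a_2$ already has envelope mass $2\Phi(r)$, as required. Otherwise the three points form a nondegenerate triangle.

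Its side lengths satisfy $\Delta_{13}^2+\Delta_{23}^2\ge4r^2$ and $\Delta_{13},\Delta_{23}\le\Delta$. Its perimeter is therefore at least
$$\Delta+\frac{4r^2}\Delta=4r+\frac{(2r-\Delta)^2}\Delta\ge4r+2r\Big(1-\frac{\operatorname{diam}F}{2r}\Big)^2. \tag{7}$$

Project onto the plane of the triangle and put $\Psi=\Phi-\frac12$. The exterior of the triangle consists of three half-strips erected on the sides and three wedges at the vertices. The wedge angles sum to $2\pi$. Bisect each half-strip lengthwise, and assign to each vertex its wedge and the two adjacent pieces.

Measure each region under the Gaussian centered at its vertex. The wedges have total mass $1$, and each of the two pieces on side $ij$ has mass $\frac12\Psi(\Delta_{ij}/2)$. By concavity of $\Psi$ on $[0,r]$,
$$\int\max_{a\in F}p_a\ge1+\sum_{i<j}\Psi(\Delta_{ij}/2)\ge1+\frac{\Psi(r)}{2r}\sum_{i<j}\Delta_{ij}.$$
Substituting (7) finishes the proof. ∎

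### A.6 Proof of Proposition 5

By Corollary 3, we may recenter so that $|\theta|\le C_1\varepsilon$. We will choose $\mu$ small in terms of $\rho$, then $\kappa$ small in terms of $\mu$, and finally $C_\rho$ large. Constants written $C$ do not depend on these choices. Put $I=\lceil1/\kappa\rceil$ and $h=\mu^{1/4}$.

We build subspaces $\{0\}=V_0\subseteq\dots\subseteq V_I$, using a fresh batch at each level. Write $t_i=\operatorname{dist}(\theta,V_i)$.

**Step 1: partitions.** A *candidate* at level $i$ is a pair $(a,t)$ with $a\in V_i$, $|a|\le C_1\varepsilon$ and $0\le t\le C_1\varepsilon$. Its weight is $w=(1-\varepsilon)(1+t)$. We can write $wp_a=(1+\varepsilon g)p_0$, where $g$ is a function on $V_i$ with $|g(x)|+|\nabla g(x)|\le Ce^{C|x|}$.

Cut a large box in $V_i$ into small cubes, and let the complement of the box be one more cell. Extend the cells along $V_i^\perp$ and call the partition $\mathcal A_i$. The functions $g$ have uniformly small oscillation on each cube, and $\sup_g|g|$ has small Gaussian integral outside the box. We can thus ensure that every finite family of candidates satisfies
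$$\int\max wp_a\le\sum_{A\in\mathcal A_i}\max wP_a(A)+\kappa\varepsilon, \tag{8}$$
with $|\mathcal A_i|$ depending only on $\kappa$ and $\dim V_i$.

Set $\eta_i=\kappa\varepsilon/|\mathcal A_i|$. The empirical distribution $\hat Q$ of the batch estimates every $Q(A)$ to within $\eta_i$.

**Step 2: the next subspace.** For $i<I$, apply Proposition 2 to each cell with $k=\lceil C|\mathcal A_i|/\kappa\rceil$. Let $V_{i+1}$ be the span of $V_i$ and all the outputs. Then $(1-\varepsilon)P_\theta(A)\,t_{i+1}\le\varepsilon H(A)+\eta_i$, that is,
$$Q(A)\ge(1-\varepsilon)(1+t_{i+1})P_\theta(A)-\eta_i\qquad(A\in\mathcal A_i). \tag{9}$$
By induction, all dimensions, cell counts and ratios $\varepsilon/\eta_i$ are bounded in terms of $\kappa$. So are the sizes of the nets below. Hence $C_\rho D/\varepsilon^2$ samples suffice for all the estimates, and all enumerations have constant size.

**Step 3: an approximate center.** Let $\mathcal S_i$ be an $\eta_i$-net of the ball of radius $C_1\varepsilon$ in $V_i$. Call a candidate with $a\in\mathcal S_i$ and $t\in\eta_i\mathbb Z$ *admissible* if
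$$wP_a(A)\le\hat Q(A)+(C_1+3)\eta_i \tag{10}$$
for all $A\in\mathcal A_i$. By (8), the admissible candidates have envelope mass at most $1+C\kappa\varepsilon$. By Proposition 3, a search of $\mathcal S_i$ finds $y_i$ with $2w\Phi(|y_i-a|)\le1+C\kappa\varepsilon$ for all of them.

For $i<I$, round $\Pi_{V_i}\theta$ to the net and round $t_{i+1}$ down to the grid. By (9), the resulting candidate is admissible. With $r_i=|y_i-\Pi_{V_i}\theta|$, this gives
$$(1+t_{i+1})\Phi(r_i)\le\Phi(b)+C\kappa\varepsilon .$$
Since $\frac54\varphi(0)<\frac12\le\Phi(r_i)$, the left side is at least $\Phi(r_i+\frac54t_{i+1})$. Hence $r_i+\frac54t_{i+1}\le b+C\kappa\varepsilon$, and
$$|y_i-\theta|\le r_i+t_i\le b+C\kappa\varepsilon+(t_i-t_{i+1})-\tfrac14t_{i+1}.$$
Let $\bar y$ be the average of $y_0,\dots,y_{I-1}$. Telescoping, with $t_0\le C_1\varepsilon$ and $t_{i+1}\ge t_I$, yields
$$|\bar y-\theta|\le b+C\kappa\varepsilon-\tfrac14t_I. \tag{11}$$

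**Step 4: returning a point.** Let $F$ consist of those $a\in\mathcal S_I$ for which $(a,0)$ is admissible and also satisfies (10) on each halfspace
$$\Big\{x:\Big\langle\frac{a-a'}{|a-a'|},\ x-\frac{a+a'}2\Big\rangle>h\Big\},\qquad a'\in\mathcal S_I\setminus\{a\}.$$
The batch estimates these masses to within $\eta_I$ as well. Since $Q\ge(1-\varepsilon)P_\theta$, the set $F$ contains a point $a^*$ within $\kappa\varepsilon$ of $\Pi_{V_I}\theta$.

Let $x_F$ and $r$ be the circumcenter and circumradius of $F$. If $r\le(1-\mu)b$, then $|x_F-\theta|\le(1-\mu)b+\kappa\varepsilon+t_I$. We return $\frac45\bar y+\frac15x_F$. By (11), its error is at most $b-\mu b/5+C\kappa\varepsilon\le b$.

**Step 5: returning a line.** Suppose instead that $r>(1-\mu)b$. We know that $\int\max_{a\in F}p_a\le2\Phi(b)+C\kappa\varepsilon$. Proposition 4 then gives $r\le3$ and
$$r':=\tfrac12\operatorname{diam}F\ge(1-C\sqrt\mu)b=(1-Ch^2)b .$$
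Let $x_0\pm r'u$ be a diametral pair of $F$, and consider the slab $T=\{x:|\langle u,x-x_0\rangle|\le h\}$. The halfspace tests for this pair give
$$Q(T)\le1-2(1-\varepsilon)\Phi(r'-h)+C\kappa\varepsilon .$$
Because the pair is diametral, $|\langle u,a^*-x_0\rangle|\le r'$. Thus
$$P_\theta(T)\ge\Phi(r'+h)-\Phi(r'-h)-\kappa\varepsilon\gtrsim h .$$
Subtracting the inlier mass, we find
$$\varepsilon H(T)\le(1-\varepsilon)\big[2\Phi(b)-\Phi(r'-h)-\Phi(r'+h)\big]+C\kappa\varepsilon\le Ch^2b .$$
The last step uses the lower bound on $r'$ and the inequality $2\Phi(b)-\Phi(b-h)-\Phi(b+h)\le h^2b$. That inequality holds because its left side vanishes at $b=0$ and has derivative in $b$ at most $h^2\sup|\varphi''|$.

Apply Corollary 2 to fresh samples, with $V=\mathbb Ru$ and $A=T$. It returns $z$ with
$$|z-\Pi_{u^\perp}\theta|\le C\varepsilon/k+C\sqrt k\,hb,$$
once $C_\rho$ is large. Choosing $k$ in terms of $\rho$, and then $\mu$, makes this at most $\rho b$. We return the line $z+\mathbb Ru$. ∎

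### A.7 Proof of Proposition 6

The state consists of a point $x$, a unit vector $u$, and a precision $\rho$. Write
$$\theta=x+b(au+v),\quad v\perp u,\qquad\tau=|v|,\qquad s=1+\rho^2-|a| .$$
The *side* of $\theta$ is the sign of $a$, taken to be $+$ if $a=0$. Every median and regional estimate uses fresh samples.

**Balancing.** Call the state *balanced* if both halfspaces $A_\pm=\{\pm\langle u,\cdot-x\rangle>0\}$ have $Q$-mass at most $(1-\varepsilon)\Phi(b(1+\rho^2))$. This threshold is at least $\frac12+cb\rho^2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, sliding $x$ along $u$ to the median of $C\ell/(b^2\rho^4)$ projected samples balances the state with probability $1-\delta$.

In a balanced state, let $\sigma$ be the side of $\theta$. Then $P_\theta(A_\sigma)=\Phi(b|a|)\ge\frac12$, and
$$0\le\varepsilon H(A_\sigma)\le(1-\varepsilon)\big[\Phi(b(1+\rho^2))-\Phi(b|a|)\big].$$
Hence $s\ge0$ and $\varepsilon H(A_\sigma)\le bs$.

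Apply Corollary 2 to both halfspaces, with the data centered at $x$, a large constant $k$, and $CD/(b^2\rho^2)$ samples. Divide the outputs by $b$ to obtain $z_\pm\perp u$. Provided $\tau\le1$, there is an absolute constant $K_0$ such that
$$|z_\sigma-v|\le\frac{\tau+\rho}{16}+K_0s. \tag{12}$$

**Invariants.** Set $K=4(K_0+1)$ and $\rho_0=1/(100K)$. We maintain a balanced state with $\rho\le\rho_0$ and
$$\tau\le\rho+Ks,\qquad\tau+10\rho\le\frac1{4K}. \tag{13}$$
Balancing on the given line establishes this with $\rho=\rho_0$.

From (13), $\tau^2\le\rho^2+(\tau+\rho)Ks\le\rho^2+s/4$. Also $a^2\le(1+\rho^2)(1+\rho^2-s)\le1+3\rho^2-s$. Thus
$$|x-\theta|^2/b^2\le1+4\rho^2-\tfrac34s. \tag{14}$$

**Early exit.** Call $\theta$ *critical* if $s<15\rho^2$. Suppose we learn, for some sign $\sigma$, that $\theta$ is not both critical and on side $\sigma$. We then return $x-3\rho^2b\sigma u$. By (14), its squared error divided by $b^2$ is at most
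$$1+4\rho^2-\tfrac34s+6\rho^2\sigma a+9\rho^4 .$$
If $\theta$ is on side $\sigma$, then $s\ge15\rho^2$ and $\sigma a\le1+\rho^2$. Otherwise $\sigma a\le s-1$. In both cases the expression is at most $1$.

**One round.** Compute $z_\pm$. If $\theta$ is critical on side $\sigma$, then (13) gives $\tau\le\frac32\rho$, and (12) gives $|z_\sigma|\le2\rho$. So we may exit if $|z_\sigma|>2\rho$ for some $\sigma$.

Otherwise, put $z_0=(z_++z_-)/2$ and $e=(z_+-z_-)/2$, both of norm at most $2\rho$. The new line passes through the two points $x+b(\pm u+z_\pm)$, and its direction is $u'=(u+e)/|u+e|$. Balance on it at precision $\rho'=\rho/2$, obtaining
$$x'=x+bz_0+bm\,u'$$
for an observed number $m$. Let primes denote the quantities of the new state. Then $a'=\tilde a-m$, where
$$\tilde a=\frac{a+\langle e,v-z_0\rangle}{\sqrt{1+|e|^2}},\qquad|\tilde a-a|\le2\rho\tau+7\rho^2\le9\rho^2+\frac s{15}. \tag{15}$$

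If $\theta$ is critical on side $\sigma$ in the old state, then (15) gives $\sigma\tilde a>1-24\rho^2$. Since $|a'|\le1+\rho^2/4$, it follows that $\sigma m>-25\rho^2$. So if $\sigma m\le-25\rho^2$ for some $\sigma$, we exit from the old state. Otherwise $|m|<25\rho^2$, and we adopt the new state.

**The invariants persist.** By (15), $s'\ge\frac{14}{15}s-35\rho^2$, so $s\le2s'+38\rho^2$. Let $\sigma$ be the old side of $\theta$. The new line contains $x+b(\sigma u+z_\sigma)$, so (12) and (13) give
$$\tau'\le\big|1-|a|\big|+|z_\sigma-v|\le\frac\rho8+\rho^2+\frac K2s\le\frac\rho8+(1+19K)\rho^2+Ks'\le\rho'+Ks'.$$
The new line also contains $x+b(z_0+a(u+e))$. Hence $\tau'\le|v-z_0-ae|\le\tau+5\rho$, and so $\tau'+10\rho'\le\tau+10\rho$.

**Termination.** Let $J$ be the largest integer with $2^{-J}\rho_0\ge\rho_*$. If no exit occurs in $J$ rounds, return $x$. At that point $\rho<2\rho_*$, and (14) gives the claimed error.

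Run the steps at precision $2^{i-J}\rho_0$ with failure probability $2^{-i}\delta$. The total failure probability is $O(\delta)$. The total sample size is at most a constant times
$$\sum_{i\ge0}(1+i)\,4^{-i}\Big(\frac D{b^2\rho_*^2}+\frac\ell{b^2\rho_*^4}\Big),$$
which is within the stated budget. ∎

### A.8 Proof of Theorem 1

**Upper bound.** For a large constant $C_2$, let
$$\rho_*^2=C_2\Big(\frac D{nb^2}+\frac1b\sqrt{\frac\ell n}\Big).$$
If $\rho_*>\rho_0$ or $n<3C_{\rho_0}D/\varepsilon^2$, then $\varepsilon^2\lesssim D/n$. Corollary 3 then gives squared error $O(D/n)$.

Otherwise, apply Proposition 5 with $\rho=\rho_0$ to half of the samples. If it returns a point, we are done. If it returns a line, apply Proposition 6 to the other half. The squared error is at most
$$b^2+16b^2\rho_*^2=b^2+O\big(D/n+\varepsilon\sqrt{\ell/n}\big).$$

**Lower bound: the dimension term.** The function $q=(1-\varepsilon)\max_\pm\varphi(\cdot\mp b)$ is a probability density on $\mathbb R$. For $\vartheta\in\mathbb R^{d-1}$, the law $q\otimes\mathcal N(\vartheta,I)$ has the form (1) for both $\theta=(b,\vartheta)$ and $\theta=(-b,\vartheta)$.

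Draw the sign uniformly, and draw $\vartheta\sim\mathcal N(0,I/n)$. Given the data, the sign remains uniform and independent of $\vartheta$, whose posterior is Gaussian with covariance $I/(2n)$. Any estimator errs by at least $b$ in the first coordinate with conditional probability at least $1/2$. By Anderson's inequality, its squared error in the other coordinates is at least $c(d-1)/n$ with conditional probability at least $1/2$. These events are conditionally independent and $1/4>\delta$, so
$$R_n^2\ge b^2+c(d-1)/n. \tag{16}$$

**Lower bound: the confidence terms.** Take $0<\gamma\le\varepsilon/8$, $r=b+\gamma$, and $p_\pm=p_{\pm re_1}$. Let $G(t)=\int\max(p_+,tp_-)$. Then
$$2\Phi(b)\le G(1)=2\Phi(r)\le2\Phi(b)+0.8\gamma .$$
On $[1-4\gamma,1]$ we have $G'(t)=\Phi\big(r+\frac{\log t}{2r}\big)\ge\Phi(-\frac12)>0.3$. Hence $G(t)=2\Phi(b)$ for some $t$ in this interval.

The probability densities $q_\pm=(1-\varepsilon)\max(p_\pm,tp_\mp)$ have the form (1) with $\theta=\pm re_1$. Their ratio lies in $[t,1/t]$, so their Kullback–Leibler divergence is $O(\gamma^2)$. By the Bretagnolle–Huber inequality, any estimator has error at least $r$ with probability at least $\frac14e^{-Cn\gamma^2}$ under one of them. Thus
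$$R_n\ge b+c\min\{\varepsilon,\sqrt{\ell/n}\}.$$
The same inequality for two uncontaminated Gaussians gives $R_n\ge c\sqrt{\ell/n}$.

Use the second bound when $\sqrt{\ell/n}$ exceeds a large multiple of $\varepsilon$, and the first otherwise. In both cases $R_n^2-b^2\gtrsim\ell/n+\varepsilon\sqrt{\ell/n}$. Together with (16) and $\ell\ge1$, this proves the theorem. ∎

### A.9 Proof of Proposition 1

Put $n_0=\lceil(1-\varepsilon)n\rceil$ and $\varepsilon'=\varepsilon-6/\sqrt n>0$, and let $b'=b(\varepsilon')\ge b-C/\sqrt n$. Draw three independent variables:

- $x$, uniform on a ball of radius $M$;
- $u$, a uniform unit vector;
- $\chi$, distributed as the norm of $\mathcal N(0,I_d/n_0)$.

Given these, let $Y$ consist of $n$ independent samples from the density $(1-\varepsilon')\max_\pm p_{x\pm b'u}$.

For each sign $\sigma$, mark each sample independently with probability $p_{x+\sigma b'u}/\max_\pm p_{x\pm b'u}$. The marked points are independent draws from $P_{x+\sigma b'u}$. Their number is $\mathrm{Bin}(n,1-\varepsilon')$, which is at least $n_0$ with probability at least $0.99$. Let $S_\sigma$ be the first $n_0$ of them, padded with independent draws if necessary. Let $\bar S_\sigma$ be its mean, and define
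$$\theta_\sigma=\bar S_\sigma+\sigma\chi u .$$

The centered sample $S_\sigma-\bar S_\sigma$ is independent of $\sigma\chi u\sim\mathcal N(0,I_d/n_0)$. Therefore $S_\sigma-\theta_\sigma$ is exactly a sample of $n_0$ independent standard Gaussians.

With probability at least $0.97$, we have $\chi\ge0.9\sqrt{d/n}$ and $\sigma\langle u,\bar S_\sigma-x\rangle\ge b'-C/\sqrt n$ for both signs. For $d$ large, this gives $|\theta_+-\theta_-|\ge2b+\sqrt{d/n}$. So for any estimator there is a fixed sign $\sigma$ with
$$\Pr\Big(|\hat\theta(Y)-\theta_\sigma|\ge b+\tfrac12\sqrt{d/n}\Big)\ge0.48 .$$

The triple $(\theta_\sigma-x,\ S_\sigma-\theta_\sigma,\ Y-\theta_\sigma)$ is independent of $x$, and its law does not depend on $M$. As $M\to\infty$, the law of $(\theta_\sigma,S_\sigma,Y)$ therefore comes arbitrarily close in total variation to that of the following experiment. Draw $\theta$ uniformly from the ball, draw $S\sim P_\theta^{\otimes n_0}$, and draw $Y-\theta$ from the conditional law of $Y-\theta_\sigma$ given $S_\sigma-\theta_\sigma=S-\theta$.

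The adversary can carry out the last step whenever $Y$ contains $S$, which has probability at least $0.99$. Otherwise it adds arbitrary points. For $M$ large, the error probability averaged over $\theta$ exceeds $1/4$, so it does for some $\theta$. ∎
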